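\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib,setspace}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\ff}{\mathbf{F}}
\newcommand{\ftil}{\tilde{\mathbf{F}}}
\newcommand{\dd}{\mathbf{D}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ab}{\mathbf{A}}
\newcommand{\ii}{\mathbf{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\epp}{\boldsymbol{\varepsilon}}

\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of Identification in Dynamic Discrete Choice Models with Hyperbolic Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of Tsubota's theorem that choice and transition probabilities identify the present bias factor, the standard discount factor, and the utilities of a sophisticated agent. The idea is to compare two structures that fit the same data. They share one decision rule, so their expected flow payoffs differ by a term that is constant over time. A single equation then identifies the discount factors and the utilities, whether or not the terminal period is observed. The original argument equates certain log probability ratios with value differences. This equality is automatic within a state but not across states. We prove the theorem whenever it holds, and we show by a counterexample that the theorem is false without it.
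\end{abstract}

\onehalfspacing

\section{Introduction}\label{sec:intro}

Dynamic discrete choice (DDC) models are used to learn about preferences from sequences of decisions. Without restrictions on utility, such data do not reveal how the agent discounts the future \citep{rust,mt}. The difficulty is greater under the quasi-hyperbolic preferences of \citet{pp} and \citet{laibson}, where a present bias factor $\beta$ must be separated from a standard discount factor $\delta$.

\citet[Theorem 1]{tsubota} obtains point identification in a finite horizon model with time-invariant utility. His proof evaluates the long-run value function with the logit formula for an expected maximum, corrects it for present bias, and rewrites it around a reference action. Differencing the result gives a matrix equation for the discount factors, which is solved with a right inverse. A second argument, made in the terminal period, recovers the utilities.

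This paper gives a shorter proof, based on comparing two structures that generate the same conditional choice probabilities (CCPs). First, the equal-utility restrictions force the two structures to have the same discounted continuation values, up to a constant. Second, the two agents choose the same action at every realization of the shocks, so the shocks cancel when we compare their payoffs. Third, subtracting the two definitions of the value function leaves one linear equation. Its variation over time shows that the discount factors agree, and its level shows that the utilities agree. We need no formula for an expected maximum, no choice-specific long-run value function, no expansion around a reference action, and no separate argument for the utilities.

The original statement needs one correction. It allows equal-utility restrictions that link two different states, and its proof treats the log ratio of the two CCPs as a difference of choice-specific values. Across states, this omits the ratio of two logit denominators. We state the equality explicitly as Assumption \ref{asm:pairs}(c), which is no restriction for pairs within a state. Theorem \ref{thm:main} gives all of the original conclusions under the original assumptions and this equality. Theorem \ref{thm:counter} shows that the original assumptions alone do not identify $\beta$ or $\delta$, so no proof can simply dispense with it.

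Several of our ingredients come from earlier work. The model is the sophisticated, finite horizon case of \citet{fw}. Recovering value differences from CCPs is due to \citet{hm}, and evaluating the observed policy is standard in CCP methods \citep{hm,am}. \citet{bcnp} use time-invariant utility to identify an exponential discount factor. Recovering continuation values from transition contrasts and then differencing over time comes from \citet{ahx} and \citet{tsubota}, and the rank condition is Tsubota's. Comparing reward functions that induce the same policy is a familiar device in inverse reinforcement learning \citep[e.g.,][]{ccs}. Our contribution is to apply that comparison to the sophisticated agent's recursion before any expectation is evaluated, and to give the counterexample.

Three related papers treat different settings. \citet{adi} allow time-varying utility and bound the number of admissible pairs $(\beta,\delta)$ through polynomial equations. \citet{wwx} obtain point identification when there is a terminating action. \citet{ll} characterize the identified set in a finite observation window under exponential discounting.

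Section \ref{sec:model} sets out the model, Section \ref{sec:id} states the results, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Model}\label{sec:model}

In periods $t=1,\ldots,\bar T$, an agent sees a state $x\in\{1,\ldots,J\}$ and shocks $\epp=(\ep_1,\ldots,\ep_K)$, and then takes an action $i\in\{1,\ldots,K\}$. The data cover the first $T\le\bar T$ periods.

\begin{asm}\label{asm:transition}
Given the current state $x$ and action $i$, the next state is drawn from a known, time-invariant distribution $f(\cdot\mid x,i)$, independently of the shocks. New shocks are drawn independently of the new state and of the past.
\end{asm}

\begin{asm}\label{asm:utility}
In every period, action $i$ in state $x$ yields utility $u_i(x)+\ep_i$.
\end{asm}

\begin{asm}\label{asm:logit}
The shocks are i.i.d.\ standard type 1 extreme value. The CCPs $P_{t,i}(x)$ generated by the agent's decisions are known for all $i$, $x$, and $t\le T$.
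\end{asm}

The agent puts weight $\beta\delta^s$ on utility $s\ge1$ periods ahead, where $\beta,\delta\in(0,1)$, and correctly anticipates future behavior. Starting from $V_{\bar T+1}=0$, the current choice-specific value $W_{t,i}$, the decision rule $\sigma_t$, and the long-run value $V_t$ are defined by
\begin{align}
W_{t,i}(x)&=u_i(x)+\beta\delta\sum_{x'}V_{t+1}(x')f(x'\mid x,i),\label{eq:W}\\
\sigma_t(x,\epp)&=\arg\max_i\{W_{t,i}(x)+\ep_i\},\label{eq:sigma}\\
V_t(x)&=r_t(x)+\delta\sum_iP_{t,i}(x)\sum_{x'}V_{t+1}(x')f(x'\mid x,i).\label{eq:V}
\end{align}
Here $P_{t,i}(x)=\Pr\{\sigma_t(x,\epp)=i\}$, and
\[
r_t(x)=\ex_{\ep}\left[u_{\sigma_t(x,\epp)}(x)+\ep_{\sigma_t(x,\epp)}\right]
\]
is the expected flow payoff. Ties have probability zero. Under Assumption \ref{asm:logit}, the CCPs have the logit form
\begin{equation}\label{eq:logit}
P_{t,i}(x)=\frac{\exp W_{t,i}(x)}{\sum_j\exp W_{t,j}(x)}.
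\end{equation}

We call $(u,\beta,\delta)$ a \emph{structure}. A parameter is \emph{identified} if it has the same value in all structures that satisfy the maintained assumptions and generate the observed CCPs.

\section{Identification}\label{sec:id}

We measure values relative to state $J$. For a function of the state such as $V_t$, the bold symbol $\mathbf V_t$ denotes the column vector $(V_t(x)-V_t(J))_{x<J}$. Let $\ff_i(x)$ be the row vector $(f(x'\mid x,i))_{x'<J}$, and let $\mm_t$ be the observed square matrix whose row $x<J$ is
\[
\sum_iP_{t,i}(x)\ff_i(x)-\sum_iP_{t,i}(J)\ff_i(J).
\]
Put $\zz_t=\beta\delta\mathbf V_{t+1}$. Since probabilities sum to one, $\sum_{x'}V_{t+1}(x')f(x'\mid x,i)=\ff_i(x)\mathbf V_{t+1}+V_{t+1}(J)$. Hence \eqref{eq:W} reads
\begin{equation}\label{eq:Wz}
W_{t,i}(x)=u_i(x)+\ff_i(x)\zz_t+\beta\delta V_{t+1}(J),
\end{equation}
and \eqref{eq:V} gives $\mathbf V_t=\mathbf r_t+\delta\mm_t\mathbf V_{t+1}$, that is,
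\begin{equation}\label{eq:r}
\mathbf r_t=\frac{1}{\beta\delta}\,\zz_{t-1}-\frac1\beta\,\mm_t\zz_t,\qquad t=2,\ldots,T.
\end{equation}
So far we have only rewritten the definitions.

The researcher specifies at least $J-1$ pairs of action--state combinations, $(k^j,x_1^j)$ and $(\ell^j,x_2^j)$. Let $\ftil$ be the matrix with rows $\ff_{k^j}(x_1^j)-\ff_{\ell^j}(x_2^j)$, and let $\dd_t$ be the observed vector with entries
\[
D_t^j=\log\frac{P_{t,k^j}(x_1^j)}{P_{t,\ell^j}(x_2^j)}.
\]

\begin{asm}\label{asm:pairs}
(a) $u_{k^j}(x_1^j)=u_{\ell^j}(x_2^j)$ for every $j$.\\
(b) $\ftil$ has full column rank.\\
(c) $D_t^j=W_{t,k^j}(x_1^j)-W_{t,\ell^j}(x_2^j)$ for every $j$ and every $t\le T$.
\end{asm}

Parts (a) and (b) are Assumption 4 of \citet{tsubota}. Part (c) is the equality used there immediately after the definition of the CCP ratio. By \eqref{eq:logit}, it holds exactly when the logit denominators at $x_1^j$ and $x_2^j$ coincide. In particular, it always holds when $x_1^j=x_2^j$.

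Let $\ftil^{-1}$ be the inverse of $\ftil$, or a fixed left inverse if there are more than $J-1$ pairs. Let $\ftil_K$ have rows $\ff_K(x)-\ff_K(J)$ for $x<J$, and write $\Delta g_t=g_t-g_{t-1}$. Tsubota's matrix $\ab$ is the observed $3(J-1)\times(T-2)$ matrix with columns
\[
\begin{bmatrix}
\ftil_K\ftil^{-1}\Delta\dd_t\\
\Delta(\mm_t\ftil^{-1}\dd_t)\\
\ftil^{-1}\Delta\dd_{t-1}
\end{bmatrix},\qquad t=3,\ldots,T.
\]

\begin{asm}\label{asm:rank}
$T\ge3J-1$, and $\ab$ has full row rank.
\end{asm}

\begin{thm}\label{thm:main}
Under Assumptions \ref{asm:transition} to \ref{asm:rank}, $\beta$ and $\delta$ are identified, and $u$ is identified up to one additive constant. In particular, if $u_i(x)$ is known for one action and one state, then it is identified for all actions and all states.
\end{thm}

The proof is in the Appendix. It does not require $T=\bar T$, or even that $\bar T$ be known. By contrast, the original recovery of $u$ uses the terminal period, and it again compares log CCPs across states, even if all the pairs lie within states.

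The next result shows that Assumption \ref{asm:pairs}(c) cannot be deleted. Its example satisfies every stated hypothesis of Theorem 1 of \citet{tsubota}, and its equal-utility restriction is the usual normalization $u_K=0$.

\begin{thm}\label{thm:counter}
Let $J=2$, $K=6$, and $T=\bar T=5$. There exist transitions $f$, utilities $u$ with $u_6(1)=u_6(2)=0$, and a number $\theta\in(0,1)$ such that all $(\beta,\delta)\in(0,1)^2$ with $\beta\delta=\theta$ generate the same CCPs, while Assumptions \ref{asm:transition} to \ref{asm:logit}, \ref{asm:pairs}(a), \ref{asm:pairs}(b), and \ref{asm:rank} hold.
\end{thm}

The proof of Theorem \ref{thm:main} also works under weaker conditions, which we record in two remarks.

\begin{rem}\label{rem:rank}
Assumption \ref{asm:rank} is used only to ensure that the two stacked vectors
\[
(\Delta\zz_{t-1})_{t=3}^T\qquad\text{and}\qquad(\Delta(\mm_t\zz_t))_{t=3}^T
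\]
are linearly independent. This condition can replace it in Theorem \ref{thm:main}. The only lower bound on $T$ imposed by counting dimensions is then $(T-2)(J-1)\ge2$.
\end{rem}

\begin{rem}\label{rem:terminal}
Assumption \ref{asm:pairs} is used only to determine $\zz_t$ from the data. Suppose instead that $T=\bar T$ is known and that the vectors $\ff_i(x)-\ff_K(x)$ span $\mathbb R^{J-1}$. Then $\zz_T=\mathbf 0$, and \eqref{eq:logit} and \eqref{eq:Wz} give
\[
\log\frac{P_{t,i}(x)}{P_{t,K}(x)}-\log\frac{P_{T,i}(x)}{P_{T,K}(x)}=[\ff_i(x)-\ff_K(x)]\,\zz_t,
\]
which determines $\zz_t$. Under the condition in Remark \ref{rem:rank}, the conclusions of Theorem \ref{thm:main} then hold without any equal-utility restriction. This gives a valid route to identification when the only available restrictions link different states.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Once discounted continuation values are known, two observationally equivalent structures can differ in their flow payoffs only by a time-invariant function of the state. Variation over time rules out any offsetting change in $\beta$ and $\delta$, and the function must then be constant. Equal-utility pairs within a state supply the continuation values. Pairs across states need not do so, and under the original rank condition they can leave $\beta$ and $\delta$ unidentified.

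\singlespacing
\onehalfspacing

\section*{Appendix. Proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

Let $(u,\beta,\delta)$ and $(\hat u,\hat\beta,\hat\delta)$ satisfy the assumptions and generate the same CCPs. Equation \eqref{eq:Wz} and Assumption \ref{asm:pairs} give $\dd_t=\ftil\zz_t$, so both structures have the same $\zz_t=\ftil^{-1}\dd_t$.

By \eqref{eq:logit}, $\hat W_{t,i}(x)-W_{t,i}(x)$ does not depend on $i$. Hence the two structures have the same decision rule \eqref{eq:sigma}, and by \eqref{eq:Wz}, $\hat u_i(x)-u_i(x)$ is a function $h(x)$ of the state alone. It follows that $\hat r_t=r_t+h$. Subtracting the two versions of \eqref{eq:r} gives
\begin{equation}\label{eq:key}
\mathbf h=a\,\zz_{t-1}-b\,\mm_t\zz_t\quad(t=2,\ldots,T),\qquad
a=\frac1{\hat\beta\hat\delta}-\frac1{\beta\delta},\quad b=\frac1{\hat\beta}-\frac1\beta.
\end{equation}

The left side does not depend on $t$, so $a\,\Delta\zz_{t-1}-b\,\Delta(\mm_t\zz_t)=\mathbf 0$ for $t=3,\ldots,T$. This says that $[\,\mathbf 0\ \ {-b}\ii\ \ a\ii\,]\,\ab=\mathbf 0$. The rows of $\ab$ are linearly independent, so $a=b=0$, and therefore $\hat\beta=\beta$ and $\hat\delta=\delta$. Now \eqref{eq:key} gives $\mathbf h=\mathbf 0$, which means that $h$ is constant. If one utility level is known, this constant is zero. \qed

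\subsection*{Proof of Theorem \ref{thm:counter}}

This construction is not used in the proof of Theorem \ref{thm:main}. We arrange that $\mm_t\zz_t=\mathbf 0$ for $t=2,\ldots,5$, so that the discount factors enter \eqref{eq:r} only through their product.

\medskip\noindent\emph{Step 1: the two-state recursion.}
With $J=2$, the quantities $z_t$, $M_t$, and $D_t$ are scalars. Define
\[
p_i(x)=f(1\mid x,i),\qquad N_x(z)=\sum_i e^{u_i(x)+p_i(x)z},\qquad L=\log N_1-\log N_2.
\]
By \eqref{eq:logit} and \eqref{eq:Wz},
\begin{equation}\label{eq:P2}
P_{t,i}(x)=e^{u_i(x)+p_i(x)z_t}/N_x(z_t).
\end{equation}
Thus $\sum_iP_{t,i}(x)p_i(x)=(\log N_x)'(z_t)$ and $M_t=L'(z_t)$. The standard formula $\ex\max_i(v_i+\ep_i)=\log\sum_ie^{v_i}+\ex\ep_1$, applied to $v_i=u_i(x)+p_i(x)z_t$, gives
\[
r_t(x)=\log N_x(z_t)+\ex\ep_1-z_t(\log N_x)'(z_t).
\]
Substituting in \eqref{eq:r}, we find that the sequence $z_t$ is determined by
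\begin{equation}\label{eq:scalar}
z_5=0,\qquad z_{t-1}=\beta\delta L(z_t)+(1-\beta)\delta\,z_tL'(z_t)\quad(t=2,\ldots,5).
\end{equation}

\medskip\noindent\emph{Step 2: a path through three critical points.}
For $s\in(1,2)$, let
\[
R(w)=12s\,w+(9s-6)w^2+(8s+2)w^3+(2s-1)w^4.
\]
Its four coefficients are positive, and direct expansion gives
\[
(1+w)R'(w)-4R(w)=6(1-w)(s-w)(2-w).
\]
Define $\varphi(y)=\log[R(w)/(1+w)^4]$ with $w=e^{y/4}$. Then $\varphi'(y)$ has the sign of $(1-w)(s-w)(2-w)$. It vanishes at
\[
y_4=0,\qquad y_2=4\log s,\qquad y_3=4\log2,
\]
and it is positive on $(-\infty,y_4)$ and on $(y_2,y_3)$. Moreover, $\varphi(y)\to-\infty$ as $y\to-\infty$, and $\varphi'(y)<wR'(w)/(4R(w))\le1$ for all $y$.

As $s\uparrow2$, we have $y_3-y_2\to0$, while
\[
\varphi(y_4)-\varphi(y_3)\to\log\frac{57/16}{32/9}=\log\frac{513}{512}>0.
\]
We can therefore fix $s$ so that
\[
\theta=\frac{y_3-y_2}{\varphi(y_4)-\varphi(y_3)}\in(0,1).
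\]
By the intermediate value theorem, there is $y_5<0$ with $\theta[\varphi(y_4)-\varphi(y_5)]=y_3-y_4$. Finally, put $y_1=y_2-\theta[\varphi(y_3)-\varphi(y_2)]$, so that $y_1<y_2$. These three definitions say that $y_{t-1}-\theta\varphi(y_t)$ is the same for $t=2,\ldots,5$. Hence, for some constant $c$,
\begin{equation}\label{eq:orbit}
y_{t-1}-y_5=\theta[\varphi(y_t)+c]\qquad(t=2,\ldots,5).
\end{equation}

\medskip\noindent\emph{Step 3: the primitives.}
We choose $u$ and $f$ so that, for a constant $C>0$,
\[
N_1(z)=Ce^cR\bigl(e^{(z+y_5)/4}\bigr),\qquad N_2(z)=C\bigl(1+e^{(z+y_5)/4}\bigr)^4.
\]
These are positive combinations of the functions $e^{jz/4}$, with $j=1,\ldots,4$ for $N_1$ and $j=0,\ldots,4$ for $N_2$. Take $C$ so large that every coefficient exceeds one. Set $u_6(1)=u_6(2)=0$, $p_6(1)=1$, and $p_6(2)=0$, so that action 6 contributes $e^z$ to $N_1$ and $1$ to $N_2$. The remainders $N_1-e^z$ and $N_2-1$ have four and five positive terms, respectively. Split one term of the first into two halves. In each state, assign the five terms to actions $1,\ldots,5$, giving the action with term $me^{pz}$ utility $\log m$ and transition probability $p\in[0,1]$.

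Now $L(z)=\varphi(z+y_5)+c$. Consider $z_t=y_t-y_5$. We have $z_5=0$ and $L'(z_t)=0$ for $t=2,3,4$, so the last term of \eqref{eq:scalar} vanishes. By \eqref{eq:orbit}, this sequence solves \eqref{eq:scalar} whenever $\beta\delta=\theta$. By \eqref{eq:P2}, all such $(\beta,\delta)$ generate the same CCPs.

\medskip\noindent\emph{Step 4: the rank conditions.}
Use the pair $k^1=\ell^1=6$, $x_1^1=1$, $x_2^1=2$. Then $\ftil=\ftil_K=1$, so Assumptions \ref{asm:pairs}(a) and \ref{asm:pairs}(b) hold, and $T=3J-1$. By \eqref{eq:P2},
\[
D_t=z_t-L(z_t)=y_t-\varphi(y_t)-y_5-c.
\]
Since $M_2=M_3=M_4=0$,
\[
\ab=\begin{bmatrix}
\Delta D_3&\Delta D_4&\Delta D_5\\
0&0&M_5D_5\\
\Delta D_2&\Delta D_3&\Delta D_4
\end{bmatrix},\qquad
\det\ab=-M_5D_5\left[(\Delta D_3)^2-\Delta D_2\,\Delta D_4\right].
\]
Here $M_5=\varphi'(y_5)>0$, and $D_5=-L(0)=y_5/\theta<0$ by \eqref{eq:orbit}. The function $y-\varphi(y)$ is strictly increasing, with $y_1<y_2$ and $y_4<y_3$, so $\Delta D_2>0>\Delta D_4$. The bracket is therefore positive. Hence $\det\ab\ne0$, and Assumption \ref{asm:rank} holds. \qed

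\end{document}
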